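\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\DLap}{\mathsf{DLap}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Priv}{\mathsf{Priv}}
\newcommand{\DOM}{\mathsf{DOM}}
\newcommand{\dip}{\textsf{DiPWhile}}
\newcommand{\dipN}{\textsf{DiPWhile}$[N]$}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rr}{rr}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\begin{document}

\title{Deciding Differential Privacy of \dip{} Programs\\ at Every Fixed-Point Precision}
\author{Claude}
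\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barthe, Chadha, Jagannath, Sistla and Viswanathan showed that differential privacy, for all values of $\eps$, is decidable for \dip, a class of programs with finite inputs and outputs and boundedly many Laplace samples. A fixed-point implementation replaces each continuous sample by a discrete Laplace sample on a grid of spacing $1/N$. We ask for which precisions $N$ the implementation meets a given privacy claim.

We prove that this set is ultimately periodic and can be computed. Every ultimately periodic set occurs, even for programs that are private with continuous noise. The algorithm handles pure and approximate privacy, and more generally handles programs whose noise rates and coefficients depend rationally on one symbolic integer. With nine independent precisions, privacy at all precisions is undecidable. Our main tool is a computable cutoff in $N$ for statements, quantified over $\eps$, about exponentials $e^{r(N)\eps}$ with $r$ a rational function. It extends the decision procedure of McCallum and Weispfenning and does not assume Schanuel's conjecture.
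\end{abstract}

\section{Introduction}

Differentially private algorithms are usually analyzed with real-valued noise, which a computer cannot store. Floating-point approximations of that noise can destroy privacy~\cite{Mironov}. A standard remedy is to work in fixed point: choose a precision $N$, and draw discrete Laplace noise on the grid $\frac1N\Z$ with an exact sampler~\cite{GRS,CKS}. The program that runs is then different from the one that was analyzed.

The language \dip{} of Barthe et al.~\cite{BCJSV} contains both kinds of Laplace noise. Their decision procedure can therefore check the continuous program, or its implementation at one given precision, for all $\eps$. But precision, like $\eps$, is chosen after an algorithm has been designed. This leads to our question.
\begin{quote}
\emph{Given a \dip{} program and a privacy claim, at which precisions does the implementation satisfy the claim?}
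\end{quote}
Checking the continuous program does not answer it, and neither does checking one large $N$. Section~\ref{sec:example} gives a two-line program and a claim that holds with continuous noise, holds for $N=9$, fails for $N=64$, and holds for $N=128$.

We show that the set of good precisions is always ultimately periodic, and that a description of it can be computed. The proof has two steps. First, on residue classes of large $N$, the output probabilities are definable from $N$, $\eps$ and finitely many exponentials $e^{r(N)\eps}$, where $r$ is a rational function. Second, we decide the resulting statements for all $N$ and $\eps$ together.

The second step is the main difficulty. The procedure of McCallum and Weispfenning~\cite{MW12}, on which~\cite{BCJSV} rests, allows one exponential, and even our two-line program needs both $e^{\eps}$ and $e^{\eps/N}$. The general procedure for several exponentials is conditional on Schanuel's conjecture~\cite{MW96}. We avoid the conjecture by arranging the exponents so that they have different orders of magnitude as $N$ grows. At most one of them can then stay away from both $0$ and $\infty$. The Hermite--Lindemann theorem deals with that one, Ax's theorem with the small ones, and growth rates with the large ones.

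\paragraph{Contributions.}
All results concern finite input and output sets, and exact sampling.
\begin{itemize}
\item For a \dip{} program implemented at a single precision $N$, we compute the set of $N$ at which a claim holds for all $\eps$ in a given interval (Corollary~\ref{cor:precision}). The sets that arise are exactly the ultimately periodic ones (Theorem~\ref{thm:allsets}).
\item We obtain this from a decision procedure for \dipN, an extension of \dip{} with one symbolic integer that may occur in noise rates, coefficients and divisors (Theorem~\ref{thm:main}). It also covers rounding, clamping and overflow.
\item We prove an unconditional, effective cutoff theorem for statements about $\eps$ and the exponentials $e^{r(N)\eps}$ (Theorem~\ref{thm:cutoff}).
\item We show that privacy at all precisions is undecidable when nine precisions vary independently, even for loop-free programs with one input bit and one output bit (Theorem~\ref{thm:undec}).
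\end{itemize}
The longer proofs are in the appendices.

\section{Primer on differential privacy}

Let $\mathcal U$ and $\mathcal V$ be finite sets of inputs and outputs, and let $\Phi\subseteq\mathcal U\times\mathcal U$ be a symmetric adjacency relation.

\begin{definition}
A randomized program $P$ is \emph{$(\eps,\delta)$-differentially private} if
\[
\Prob(P(u)\in O)\le e^{\eps}\,\Prob(P(u')\in O)+\delta
\]
for all $(u,u')\in\Phi$ and $O\subseteq\mathcal V$. When $\delta=0$ we call it \emph{$\eps$-differentially private}.
\end{definition}

\paragraph{Laplace mechanism.}
The distribution $\Lap(\lambda,\mu)$ has density $\frac\lambda2e^{-\lambda|x-\mu|}$ on $\R$. For $\mu\in\Z$, the distribution $\DLap(\lambda,\mu)$ gives the integer $i$ mass $\frac{1-e^{-\lambda}}{1+e^{-\lambda}}e^{-\lambda|i-\mu|}$. The version of $\Lap(\lambda,\mu)$ \emph{at precision $N$} is the law of
\[
\mu+Z/N,\qquad Z\sim\DLap(\lambda/N,0).
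\]
Its mass at $x\in\frac1N\Z$ is proportional to the continuous density at $x$.

\section{Motivating Example}\label{sec:example}

\paragraph{Rounding a noisy bit.}
On input $u\in\{0,1\}$, run
\[
\mathsf r\gets\Lap(\eps,u);\qquad
\textsf{if }\mathsf r>\tfrac12\textsf{ then output }1\textsf{ else output }0 .
\]
For $Z\sim\DLap(\lambda,0)$ and integers $k\ge0$ we have $\Prob(Z\ge k)=e^{-k\lambda}/(1+e^{-\lambda})$. This gives the following table.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{l|ccc}
 & \Prob(P(0)=1)&\Prob(P(1)=0)&\text{largest likelihood ratio}\\\hline
\text{continuous}& e^{-\eps/2}/2& e^{-\eps/2}/2&2e^{\eps/2}-1\\
N\text{ odd}&\dfrac{e^{-\eps/2}}{2\cosh\frac{\eps}{2N}}&\dfrac{e^{-\eps/2}}{2\cosh\frac{\eps}{2N}}&2e^{\eps/2}\cosh\frac{\eps}{2N}-1\\
N\text{ even}&\dfrac{e^{-\eps/2}}{1+e^{\eps/N}}&\dfrac{e^{-\eps/2}}{1+e^{-\eps/N}}&e^{\eps/2}+(e^{\eps/2}-1)e^{\eps/N}
\end{array}
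\]
Take $\eps=2$ and claim $\frac32$-differential privacy. The continuous program satisfies the claim, since $2e-1\approx4.4366$ and $e^{3/2}\approx4.4817$. Within each parity class the ratio decreases with $N$. At $N=7,9,76,78$ it is approximately $4.4921$, $4.4702$, $4.4824$, $4.4812$. The good precisions are therefore
\[
\{N\text{ odd}:N\ge9\}\ \cup\ \{N\text{ even}:N\ge78\}.
\]

A claim can also be lost at every precision. Let $\delta(\eps)=\frac12(1-e^{-\eps/2})$. The continuous program is $(\frac\eps2,\delta(\eps))$-differentially private for all $\eps>0$. The table shows that, for every $N$ and $\eps$, the implementation has
\[
\Prob(P(1)=1)-e^{\eps/2}\,\Prob(P(0)=1)>\delta(\eps).
\]

\section{Preliminaries}

\subsection{Reals with exponentials}

An \emph{$N$-formula} is a first-order formula over the ordered field of reals, with rational coefficients, that may also use the terms
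\[
N,\qquad \eps,\qquad e^{r(N)\eps}\quad(r\in\Q(N)).
\]
The variables $N$ and $\eps$ are not quantified inside it. We evaluate it only away from the poles of the functions $r$.

McCallum and Weispfenning~\cite{MW12} proved that sentences $\forall\eps\,\psi(\eps,e^\eps)$ are decidable when $\psi$ is a first-order formula over the ordered field of reals with rational coefficients. Rational powers of $e^\eps$ are definable from $e^\eps$. Hence $\forall\eps>0\ \varphi(N,\eps)$ is decidable for any $N$-formula $\varphi$ and any \emph{one} integer $N$. Our next theorem reduces all $N$ to finitely many.

\begin{theorem}[Cutoff]\label{thm:cutoff}
Given an $N$-formula $\varphi(N,\eps)$, one can compute an integer $N_0$ such that the statement $\forall\eps>0\ \varphi(\nu,\eps)$ has the same truth value for all real $\nu\ge N_0$.
\end{theorem}

The existence of $N_0$ follows from the o-minimality of the real exponential field~\cite{Wilkie}. What we prove, in Appendix~\ref{app:cutoff}, is that it can be computed. As $\nu$ varies, the truth value can change only when zeros in $\eps$ of certain exponential polynomials collide, or escape to $0$ or $\infty$. Escapes are easy to bound. To bound collisions, the algorithm replaces the exponentials by successively better polynomial inequalities until Tarski's procedure rules a collision out. The work is in showing that this search stops.

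\subsection{The Computational Problem}

A \emph{privacy claim} consists of an adjacency relation $\Phi$, an interval $I\subseteq(0,\infty)$ with rational or infinite endpoints, a rational function $t(N)$, and a function $\delta(N,\eps)$ whose graph is given by an $N$-formula. Both functions must be defined at all positive integers $N$. For a program $P$ with parameters $N$ and $\eps$, put
\[
\Priv(P)=\{N\ge1: P_{N,\eps}\text{ is }(t(N)\eps,\delta(N,\eps))\text{-differentially private for all }\eps\in I\}.
\]
Claims that do not mention $N$ are those of~\cite{BCJSV}. The interval $I$ may be a single point. Dependence on $N$ lets a claim allow for discretization, as in $t=1+1/N$.

A set $U$ of positive integers is \emph{ultimately periodic} if there are $N_0,M\ge1$ such that $N\in U\Leftrightarrow N+M\in U$ for all $N\ge N_0$. To \emph{compute} $U$ is to output such $N_0$ and $M$ together with the elements of $U$ below $N_0+M$. Our problem is to compute $\Priv(P)$.

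\section{Program syntax and semantics}

\subsection{Syntax of \dip{} programs}

We recall the language of~\cite{BCJSV}. Variables range over the Booleans, a finite set $\DOM\subseteq\Z$, the integers, or the reals. We call the last two sorts \emph{numeric}. Inputs and outputs are valuations of $\DOM$ variables. A numeric expression is affine in the variables of its own sort. Its coefficients are built from $\DOM$ expressions and constants, which are integers or rationals according to the sort. Programs use sequencing, conditionals, while loops, \textsf{exit}, and these statements:
\begin{itemize}
\item assignment of an expression to a variable of the same sort;
\item $\mathsf r\gets\Lap(a\eps,E)$ and $\mathsf z\gets\DLap(a\eps,E)$, where the \emph{rate} $a$ is a positive rational and $E$ is a $\DOM$ expression;
\item assignment to a Boolean of a comparison ($<,\le,=,\ge,>$) between a numeric expression and either an expression of the same sort or a $\DOM$ expression;
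\item sampling a $\DOM$ variable, from the exponential mechanism with rational scores or from a user-defined distribution. In both cases the probabilities are given by first-order formulas in $\eps$ and $e^\eps$.
\end{itemize}
No numeric variable is assigned or sampled inside a loop. Statements have their usual probabilistic meaning, and a nonterminating run has no output.

\subsection{Fixed-point semantics}

The \emph{implementation of $P$ at precision $N$} draws every $\Lap$ sample at precision $N$ and executes all other statements exactly. More generally, the $\Lap$ statements may be divided into $k$ groups, with group $j$ drawn at precision $N_j$.

\subsection{Undecidability}

Independent precisions can encode Diophantine equations.

\begin{theorem}\label{thm:undec}
Given $G\in\Z[Y_1,\dots,Y_k]$ with $k\ge1$, one can construct a loop-free \dip{} program, with one input bit, one output bit and $k$ groups of samples, such that for every $\eps>0$:
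\begin{enumerate}
\item with continuous noise, the program is $\eps$-differentially private;
\item at precisions $N_1,\dots,N_k$, it is $\eps$-differentially private if and only if $G(N_1,\dots,N_k)\ne0$.
\end{enumerate}
Consequently, privacy at all precisions is undecidable for $k=9$.
\end{theorem}

The last assertion uses Matiyasevich's theorem that solvability of Diophantine equations in nine positive integer unknowns is undecidable~\cite{Jones}. With one precision, a similar construction gives the following.

\begin{theorem}\label{thm:allsets}
For every ultimately periodic set $U$ there is a loop-free \dip{} program such that, for every $\eps>0$, the program is $\eps$-differentially private with continuous noise, and is $\eps$-differentially private at precision $N$ if and only if $N\in U$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:negative}.

\section{\dipN: A decidable class of programs}

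The language \dipN{} extends \dip{} with a symbolic positive integer $N$, in three ways.
\begin{enumerate}
\item Constants in integer expressions may be polynomials in $\Z[N]$.
\item Constants in real expressions, and the rates of $\Lap$ and $\DLap$, may be rational functions in $\Q(N)$.
\item Outside loops, we allow $\mathsf z\gets\lfloor Z/p\rfloor$ for an integer expression $Z$ and $p\in\Z[N]$.
\end{enumerate}
At every positive integer $N$, all constants must be defined and all rates and divisors must be positive. The set $\DOM$, the variables and the number of statements do not depend on $N$.

\begin{example}\label{ex:encode}
The implementations of a \dip{} program at all precisions form a single \dipN{} program. Let $L$ be the product of the denominators of all occurrences of constants in real expressions. Each real assignment runs at most once, so all real values in the implementation lie in $\frac1{LN}\Z$. Store the integer $LN\mathsf r$ in place of $\mathsf r$. A sample $\Lap(a\eps,E)$ becomes $LNE+L\mathsf z$, where $\mathsf z\gets\DLap(\frac aN\eps,0)$. Comparisons are translated by clearing denominators, and assignments by clearing denominators and then dividing exactly.

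Other implementation choices are also expressible. Division gives rounding to the grid, comparisons give clamping to $[-N,N]$, and $\mathsf z-p\lfloor\mathsf z/p\rfloor$ gives overflow modulo $p(N)$. The parameter can also have another meaning, such as a threshold, or a sensitivity in the rate $\eps/(2N)$.
\end{example}

\begin{definition}
A function $f(N,\eps)$ is \emph{periodically definable} if there are integers $M,N_1\ge1$ and $N$-formulas $\varphi_0,\dots,\varphi_{M-1}$ with the following property. For all integers $N\ge N_1$ and all $\eps>0$, the value $f(N,\eps)$ is the unique $y$ satisfying $\varphi_{N\bmod M}(N,\eps,y)$.
\end{definition}

These functions are closed under arithmetic operations and first-order definitions: take a common period and the largest threshold.

\begin{theorem}\label{thm:semantics}
For a \dipN{} program $P$, an input $u$ and an output $o$, the function $\Prob(P_{N,\eps}(u)=o)$ is periodically definable. The period, threshold and formulas can be computed.
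\end{theorem}

The proof, in Appendix~\ref{app:semantics}, conditions on the outcomes of all comparisons that the program could make. What remains is a finite Markov chain that does not depend on $N$. The probabilities of the conditions are exponential integrals and lattice sums over polyhedra that vary with $N$.

\section{Checking differential privacy for \dipN{} programs}

\begin{theorem}\label{thm:main}
For every \dipN{} program $P$ and every privacy claim, $\Priv(P)$ is ultimately periodic and can be computed. If some $N$ violates the claim, one can compute the least such $N$, with adjacent inputs and an output set that witness the violation.
\end{theorem}

\begin{proof}
Consider the condition
\[
\eps\in I\ \to\bigwedge_{(u,u')\in\Phi,\ O\subseteq\mathcal V}
\Prob(P_{N,\eps}(u)\in O)\le e^{t(N)\eps}\,\Prob(P_{N,\eps}(u')\in O)+\delta(N,\eps).
\]
By Theorem~\ref{thm:semantics} we can compute $M$, $N_1$ and $N$-formulas $\psi_0,\dots,\psi_{M-1}$ such that the condition is equivalent to $\psi_{N\bmod M}(N,\eps)$ for $N\ge N_1$ and $\eps>0$. Theorem~\ref{thm:cutoff} gives a common cutoff $N_0\ge N_1$ for these formulas. For $N\ge N_0$ we then have
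\[
N\in\Priv(P)\iff\forall\eps>0\ \psi_{N\bmod M}(N_0,\eps).
\]
The right-hand side depends only on $N\bmod M$ and is decidable by~\cite{MW12}.

For a value $N<N_0$, substitute that value into the program and the claim. The new instance does not mention the parameter, so its set of good parameters is empty or contains every positive integer. The previous paragraph, applied to the new instance, determines which.

Finally, the same procedure applies to each conjunct separately. At the least violating $N$, this identifies $u$, $u'$ and $O$.
\end{proof}

\begin{corollary}\label{cor:precision}
Given a \dip{} program and a privacy claim, the set of precisions $N$ at which the implementation satisfies the claim is ultimately periodic and can be computed. In particular, one can decide whether it contains all $N$, all sufficiently large $N$, or all powers of two.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to Example~\ref{ex:encode}. For powers of two, note that $2^w\bmod M$ is an ultimately periodic sequence in $w$.
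\end{proof}

\section{Related work}

The closest work is that of Barthe et al.~\cite{BCJSV}, whose decidability theorem is the case of Theorem~\ref{thm:main} without $N$. We follow their plan of reducing a program to a finite Markov chain and to probabilities of linear constraints, and their use of simple linear sets for discrete noise. Later work decides accuracy, in general assuming Schanuel's conjecture~\cite{BCKSV}, treats a class of automata with unbounded input streams~\cite{CSV}, and gives approximate verification for Gaussian noise~\cite{BCSV}. Bun, Gaboardi and Glinskih~\cite{BGG} study the complexity of verifying Boolean programs.

The effect of finite precision on privacy has been studied through attacks~\cite{Mironov}, error bounds~\cite{GMP}, and mechanisms designed for finite computers~\cite{BV,CKS}. Susag and Hsu~\cite{SH} verify floating-point mechanisms in a fixed format, such as half precision. We know of no earlier decision procedure for privacy that quantifies over the precision.

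Periodic behavior of lattice points in polyhedra with a polynomial parameter is due to Chen, Li and Sam~\cite{CLS} and Woods~\cite{Woods}. It was extended to parametric Presburger arithmetic in~\cite{BGW}, and~\cite{MS} gives quantifier elimination for that theory. The lattice part of Lemma~\ref{lem:poly} is a version of Woods's generating function theorem, and our proof uses the base-$N$ method of~\cite{CLS}. We include it because we need computable thresholds, and denominators that stay nonzero after exponentials are substituted.

Theorem~\ref{thm:cutoff} would follow from Schanuel's conjecture by~\cite{Wilkie,MW96}. The tools in our unconditional proof also have precedents. Valuation inequalities are central to~\cite{Wilkie}. Bays, Kirby and Wilkie~\cite{BKW} derive a Schanuel property for generic powers from Ax's theorem. Berarducci and Gallinaro~\cite{BG} apply Ax's theorem in residue fields to prove model completeness of an axiom system for restricted exponentiation. Our Lemma~\ref{lem:scales} derives a transcendence bound from an explicit list of polynomial inequalities, which is what makes the cutoff computable.

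\section{Conclusions}

A privacy guarantee for continuous noise need not survive a fixed-point implementation, and raising the precision can turn a true claim into a false one. For \dip{} programs with one precision, the good precisions can nevertheless be computed exactly. With nine independent precisions, privacy at all of them is undecidable.

We leave open the cases of two to eight precisions. By Theorem~\ref{thm:undec}, an algorithm for two would decide whether a plane curve has a point with positive integer coordinates. Our termination proof uses compactness and gives no complexity bound, and we have not implemented the procedure. An explicit bound on the cutoff would be a useful next step.

\appendix

\section{Programs with prescribed good precisions}\label{app:negative}

A \emph{test} is a loop-free \dip{} program without input that returns a Boolean. The next lemma turns a polynomial inequality between the success probabilities of tests into a privacy claim. Its first step is a standard Bernoulli factory construction.

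\begin{lemma}\label{lem:tests}
Given $m$ tests and $H\in\Z[X_1,\dots,X_m]$, one can construct a loop-free \dip{} program with one input bit and one output bit that has the following property. For any $\eps>0$, and with continuous noise or any precisions, it is $\eps$-differentially private if and only if $H(p_1,\dots,p_m)\ge0$. Here $p_i$ is the resulting success probability of test $i$, and the inputs $0$ and $1$ are adjacent.
\end{lemma}

\begin{proof}
User-defined distributions supply coins with rational bias and with bias $q=e^{-\eps}$. Write $H=\sum_{l=1}^Ks_lX^{\alpha_l}$ with $K\ge1$ and $s_l=\pm1$, allowing repeated monomials. Choose $l$ uniformly, and run $\alpha_{l,i}$ independent copies of test $i$ for each $i$. Each copy keeps the precisions of its test. If all succeed, return heads exactly when $s_l=-1$. Otherwise toss a fair coin. Heads has probability
\[
\theta=\tfrac12-H(p)/(2K).
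\]
On input $0$, output $1$ with probability $A=q/4$. On input $1$, output $1$ with probability $B=q/4+(1-q)\theta/2$. Both can be done with the coins above and no loops.

Since $A\le B$, we have $A\le e^\eps B$ and $1-B\le e^\eps(1-A)$. The inequality $1-A\le e^\eps(1-B)$ is equivalent to $\theta/2\le1-q/4$, which always holds. The remaining inequality $B\le e^\eps A$ is equivalent to $\theta\le\frac12$, that is, to $H(p)\ge0$.
\end{proof}

Draw $\mathsf r_1\gets\Lap(\eps,0)$ and $\mathsf r_2\gets\Lap(\eps,1)$ at precision $N$. Let $\kappa=\frac{1-e^{-\eps/N}}{1+e^{-\eps/N}}$. For $0\le i\le N$,
\[
\Prob(\mathsf r_1=\mathsf r_2=i/N)=\kappa^2e^{-\eps i/N}e^{-\eps(N-i)/N}=\kappa^2e^{-\eps}=:s>0 .
\]
So the test $\mathsf r_1=\mathsf r_2=1$ succeeds with probability $s$. For an integer $m\ge1$, the test $0<\mathsf r_1=\mathsf r_2\le1/m$ succeeds with probability $\lfloor N/m\rfloor s$. With continuous noise, all these tests succeed with probability $0$.

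\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Group $j$ provides tests with probabilities $s_j$ and $b_j=N_js_j$. Let $c\ge1$ bound the degree of $G^2$. Apply Lemma~\ref{lem:tests} to
\[
H=(s_1\cdots s_k)^c\bigl(G(b_1/s_1,\dots,b_k/s_k)^2-1\bigr),
\]
viewed as a polynomial in the $s_j$ and $b_j$. It is homogeneous of positive degree, so its value with continuous noise is $0$. At precisions $N_1,\dots,N_k$, it is nonnegative exactly when the integer $G(N_1,\dots,N_k)$ is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allsets}]
Choose $m\ge1$ such that $N\in U\Leftrightarrow N+m\in U$ for $N\ge m$. Let $\chi$ be $1$ on $U$ and $-1$ elsewhere. Let $\ell_0,\dots,\ell_{m-1}$ be the Lagrange basis polynomials for the points $0,\dots,m-1$, and put
\[
G(Y,K)=\sum_{\rho=0}^{m-1}\ell_\rho(Y-mK)\,\bigl(\chi(\rho)+2\chi(\rho+m)K\bigr).
\]
At $(Y,K)=(N,\lfloor N/m\rfloor)$ only the term $\rho=N\bmod m$ survives. Its sign is $\chi(\rho)$ if $K=0$, and $\chi(\rho+m)$ if $K\ge1$. In both cases the sign is $\chi(N)$.

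Use the tests with probabilities $s$, $b=Ns$ and $b'=\lfloor N/m\rfloor s$. Let $c\ge1$ bound the degree of $G$, and apply Lemma~\ref{lem:tests} to a positive multiple of $s^cG(b/s,b'/s)$ with integer coefficients. This polynomial has value $0$ with continuous noise and sign $\chi(N)$ at precision $N$.
\end{proof}

\section{Output probabilities are periodically definable}\label{app:semantics}

In this appendix, ``for large $N$'' means beyond a computable bound that does not depend on $\eps$. We use two observations.

\paragraph{Computing over $\Q(N)$.}
Order $\Q(N)$ by sign at $+\infty$. Suppose that an algorithm for ordered fields, using only field operations and sign tests, is run on data in $\Q(N)$. It meets finitely many rational functions. Beyond their real zeros and poles, substituting a value for $N$ turns this run into the run on the substituted data. Its output is therefore correct for large $N$.

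\paragraph{Divided differences.}
The divided difference $h[\theta_0,\dots,\theta_p]$, with repeated nodes allowed, is a rational expression in the nodes and the values $h^{(l)}(\theta_i)$ for $l\le p$. The expression depends only on which nodes coincide, and it divides only by differences of distinct nodes and by nonzero integers. Our nodes will all have the form $r(N)\eps$, or all have the form $e^{r(N)\eps}$. So the pattern of coincidences is fixed for large $N$ and all $\eps>0$.

\begin{lemma}\label{lem:poly}
Let $Q_N\subseteq\R_{\ge0}^n$ be given by finitely many weak linear inequalities over $\Q(N)$, and let $a\in\Q(N)^n$. Suppose that, for all sufficiently large $N$, either $Q_N$ is empty or $a\cdot g>0$ for every nonzero $g$ in its recession cone. Then
\[
\int_{Q_N}e^{-\eps a\cdot z}\,dz\qquad\text{and}\qquad S=\sum_{z\in Q_N\cap\Z^n}e^{-\eps a\cdot z}
\]
are periodically definable, effectively.
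\end{lemma}

\begin{proof}
\emph{Cells.} Work over $\Q(N)$. Emptiness can be tested, so assume $Q_N\ne\emptyset$. Compute the vertex set $V$ and generators $g_1,\dots,g_k$ of the extreme rays of the recession cone, scaled to lie in $\Z[N]^n$. For large $N$, every $a\cdot g_j$ is positive. Triangulate the pointed cone generated by the vectors $(v,1)$, for $v\in V$, and $(g_j,0)$, without adding generators. A placing triangulation does this with field operations and sign tests. Cutting the relative interiors of its cones at height $1$ partitions $Q_N$ into finitely many cells
\[
\Bigl\{\sum_{i=0}^p\lambda_iv_i+\sum_{j\in J}\mu_jg_j:\ \lambda_i>0,\ \mu_j>0,\ \sum_i\lambda_i=1\Bigr\},
\]
in each of which the coefficients $\lambda_i,\mu_j$ of a point are unique.

\emph{The integral.} Only cells with $p+|J|=n$ contribute. By the Hermite--Genocchi formula, such a cell contributes
\[
\bigl|\det(v_1-v_0,\dots,v_p-v_0,(g_j)_{j\in J})\bigr|\cdot
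\exp[-\eps a\cdot v_0,\dots,-\eps a\cdot v_p]\cdot\prod_{j\in J}\frac1{\eps\,a\cdot g_j},
\]
where the middle factor is a divided difference of $\exp$. For large $N$, one $N$-formula defines this quantity.

\emph{Reducing $S$ to finite sums.} A lattice point of a cell is uniquely $z'+\sum_{j\in J}k_jg_j$, where $k_j\in\Nat$ and $z'$ is a lattice point of the cell with all $\mu_j\le1$. In particular, $S$ converges. It also follows that the formal power series
\[
\prod_{j=1}^k(1-X^{g_j})\sum_{z\in Q_N\cap\Z^n}X^z
\]
is a polynomial, with exponents in $\operatorname{conv}V+\sum_j[0,1]g_j$. For a computable $D\ge1$ and large $N$, these exponents lie in the box $B_N=\{0,\dots,N^D-1\}^n$. Expand the product and discard the exponents outside the box, whose total coefficients vanish. With $g_J=\sum_{j\in J}g_j$, we obtain
\[
S\prod_{j=1}^k(1-e^{-\eps a\cdot g_j})=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\sum_{z\in(Q_N+g_J)\cap B_N}e^{-\eps a\cdot z}.
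\]
The product on the left is nonzero. It remains to treat one inner sum.

\emph{Base-$N$ digits.} Following~\cite{CLS}, take $N\ge2$ and write $z_j=\sum_{i<D}y_{ji}N^i$ with $0\le y_{ji}<N$. Then $a\cdot z=b\cdot y$, where $b_{ji}=a_jN^i\in\Q(N)$. After clearing denominators, each inequality defining $Q_N+g_J$ reads, for large $N$,
\[
\sum_{i=0}^Eh_i(y)N^i\ge0 .
\]
Here the $h_i$ are affine forms with integer coefficients, so $|h_i(y)|\le CN$ for a computable $C$. Define carries by $c_0=0$ and
\[
0\le h_i(y)+c_i-c_{i+1}N<N\qquad(0\le i<E).
\]
By induction $|c_i|\le2C+2$. The inequality holds exactly when $h_E(y)+c_E\ge0$. There are finitely many possible carry sequences, and for each one these conditions are linear in $(y,N)$ with integer coefficients. Hence the admissible pairs $(y,N)$ form a set $W$ definable in Presburger arithmetic.

\emph{Summing over $W$.} Every such set is a finite disjoint union of sets
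\[
(p_0,\beta_0)+\Nat(p_1,\beta_1)+\dots+\Nat(p_m,\beta_m)
\]
with nonnegative integer entries and linearly independent periods $(p_i,\beta_i)$, $i\ge1$~\cite{GS,ES}. A decomposition can be found by enumeration, because its correctness is decidable in Presburger arithmetic. Each $N$ has only finitely many $y$ in $W$, so $\beta_i>0$ for $i\ge1$. Let $M$ be a common multiple of all these $\beta_i$. Splitting the coefficient of each period modulo $M/\beta_i$, we may assume that $\beta_i=M$ for $i\ge1$.

A piece with $m=0$ contributes nothing when $N>\beta_0$. A piece with $m\ge1$ contributes only when $K=(N-\beta_0)/M$ is a natural number. With $w_i=e^{-\eps b\cdot p_i}$, its contribution is then
\[
w_0\sum_{k_1+\dots+k_m=K}w_1^{k_1}\cdots w_m^{k_m}=w_0\,h[w_1,\dots,w_m],\qquad h(X)=X^{K+m-1},
\]
by the standard formula for divided differences of a power. Each $h^{(l)}(w_i)$ is a polynomial in $K$ times $e^{-\eps(K+m-1-l)\,b\cdot p_i}$. Since $K\in\Q(N)$, one $N$-formula defines the contribution for large $N\equiv\beta_0\pmod M$.
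\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semantics}]
Numeric assignments run at most once each, in textual order. We may therefore draw in advance an independent centered noise variable $\xi_\ell$ for each $\Lap$ or $\DLap$ statement $\ell$.

Going through the numeric assignments in that order, we build a finite set of affine forms that contains all possible symbolic values of the numeric variables. Start with $0$. A sampling statement $\ell$ adds $\xi_\ell+d$ for each $d\in\DOM$. An ordinary assignment adds every instance of its right-hand side, obtained by substituting earlier forms for numeric variables and values for $\DOM$ expressions. For $\mathsf z\gets\lfloor Z/p\rfloor$ and each instance $\Lambda$ of $Z$, add a new integer unknown $\zeta$, which is determined by
\begin{equation}\label{eq:quot}
0\le\Lambda-p\zeta\le p-1 .
\end{equation}
Real forms have coefficients in $\Q(N)$ and involve only real noise. Integer forms have coefficients in $\Z[N]$ and involve only integer noise and the unknowns $\zeta$.

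Every comparison that the program can make, including inside loops, is decided by the sign of one of finitely many affine forms. Let $\sigma$ be the vector of these signs. The choices made when sampling $\DOM$ variables use randomness independent of the $\xi_\ell$. So, given $\sigma$, the execution is a finite Markov chain. Its state records the program location, the Boolean and $\DOM$ values, and one form for each numeric variable. Its transition probabilities are given by formulas in $\eps$ and $e^\eps$, and do not involve $N$.

Let $R_\sigma(\eps)$ be the probability that this chain, started on input $u$, exits with output $o$. Reachability probabilities are the least nonnegative solution of a finite linear system, so $R_\sigma$ is first-order definable from the transition probabilities. We have
\[
\Prob(P_{N,\eps}(u)=o)=\sum_\sigma\Prob(\sigma)\,R_\sigma(\eps).
\]
By independence, $\Prob(\sigma)$ is the product of a real factor and an integer factor. Forms without unknowns have a fixed sign for large $N$ and can be evaluated directly.

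In the real factor, each remaining form vanishes on a null set for large $N$, so strict inequalities can be made weak. Split into orthants and reflect each onto $\R^n_{\ge0}$. The factor becomes a sum of integrals as in Lemma~\ref{lem:poly}, multiplied by the normalizing constants $a_\ell\eps/2$. All rates are positive, so the lemma applies.

In the integer factor, replace $\Lambda>0$ by $\Lambda\ge1$, replace $\Lambda<0$ by $\Lambda\le-1$, and include the constraints~\eqref{eq:quot}. Split each unknown into the cases $\ge0$ and $\le-1$, and reflect. The factor becomes a sum of lattice sums as in Lemma~\ref{lem:poly}, multiplied by the normalizing constants $\frac{1-e^{-a_\ell\eps}}{1+e^{-a_\ell\eps}}$. The vector $a$ is positive on noise coordinates and zero on the coordinates $\zeta$. By~\eqref{eq:quot} and induction, a recession direction that vanishes on all noise coordinates vanishes entirely. So the lemma applies here too.
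\end{proof}

\section{Computing the cutoff}\label{app:cutoff}

Write $\td F$ for transcendence degree over $\Q$, and $\rr\Gamma=\dim_\Q(\Gamma\otimes\Q)$ for the rational rank of an abelian group. Let $T_n(X)=\sum_{i\le n}X^i/i!$. Besides Tarski's decision procedure and quantifier elimination, we use three classical theorems.
\begin{description}
\item[Hermite--Lindemann.] If $b$ is a nonzero real number, then $b$ and $e^b$ are not both algebraic.
\item[Ax {\cite[Theorem 3]{Ax}}.] Let $D_1,\dots,D_r$ be derivations of a field of characteristic $0$, with common field of constants $k$. Let $\eta_1,\dots,\eta_s$ be $\Q$-linearly independent modulo $k$, and let $x_j\ne0$ satisfy $D_ix_j=x_jD_i\eta_j$ for all $i,j$. Then $k(\eta,x)$ has transcendence degree at least $s+\operatorname{rank}(D_i\eta_j)$ over $k$.
\item[Kaplansky \cite{Kaplansky}.] An algebraically closed valued field, with residue field $k$ of characteristic $0$ and value group $G$, is isomorphic to a valued subfield of the Hahn series field $k((t^G))$ that contains $k$ and every $t^g$.
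\end{description}

\subsection{A transcendence bound for separated exponents}

We first show that each small exponential contributes a transcendental that is visible in neither the value group nor the residue field.

\begin{lemma}\label{lem:rankone}
Let $(F,w)$ be a valued field with $\td F<\infty$, archimedean value group $G$, and residue field $k$ of characteristic $0$. Let $\eta_1,\dots,\eta_s\in F$ be $\Q$-linearly independent with $w(\eta_j)>0$. Suppose that $x_1,\dots,x_s\in F$ satisfy
\[
w\bigl(x_j-T_n(\eta_j)\bigr)\ge(n+1)\,w(\eta_j)\qquad\text{for all }n\ge1 .
\]
Then $\td F\ge s+\rr G+\td k$.
\end{lemma}

\begin{proof}
Extending $w$ to the algebraic closure of $F$ preserves the hypotheses and all the numbers in the conclusion. By Kaplansky's theorem, we may therefore assume that $G$ is divisible and $k(t^G)\subseteq F\subseteq H=k((t^G))$. Choose a $\Q$-basis $g_1,\dots,g_r$ of $G$, with coordinate functions $\lambda_1,\dots,\lambda_r$. Define derivations of $H$ by
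\[
D_i\sum_gc_gt^g=\sum_g\lambda_i(g)c_gt^g .
\]
Their common field of constants is $k$, and $w(D_iy)\ge w(y)$ for all $y$. Since $D_iT_n(\eta_j)=T_{n-1}(\eta_j)D_i\eta_j$, the hypothesis gives
\[
w(D_ix_j-x_jD_i\eta_j)\ge(n+1)\,w(\eta_j)\qquad\text{for all }n\ge2 .
\]
As $G$ is archimedean, $D_ix_j=x_jD_i\eta_j$. Also $x_j\ne0$, since $w(x_j-1)>0$. A nontrivial rational combination of the $\eta_j$ is nonzero and has positive value, so it is not in $k$. Put $F'=k(\eta,x)$ and $q=\operatorname{rank}(D_i\eta_j)$. Ax's theorem gives $\td(F'/k)\ge s+q$.

The $H$-linear combinations of the $D_i$ that annihilate every $\eta_j$ form a space of dimension $r-q$. They also annihilate every $x_j$, and hence $F'$. Restriction to $F$ is injective on this space, because $t^{g_l}\in F$ and $D_it^{g_l}$ equals $t^{g_l}$ for $i=l$ and $0$ otherwise. In characteristic $0$, the derivations $F\to H$ that vanish on $F'$ form an $H$-space of dimension $\td(F/F')$. So $\td(F/F')\ge r-q$. Adding the two bounds gives $\td(F/k)\ge s+r$.
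\end{proof}

For $n\ge1$, let $\Theta_n(\eta_1,\dots,\eta_d,x_1,\dots,x_d)$ be the following system of polynomial inequalities:
\begin{gather}
\eta_1>0,\qquad \eta_{j+1}\ge n\eta_j,\qquad x_{j+1}\ge x_j^n\qquad(1\le j<d),\label{eq:sep}\\
0\le x_j-T_n(\eta_j)\le x_j\,\frac{\eta_j^{n+1}}{(n+1)!}\qquad(1\le j\le d).\label{eq:taylor}
\end{gather}
If real numbers satisfy $\eta_1>0$ and $\eta_{j+1}\ge n\eta_j$, then $\Theta_1,\dots,\Theta_n$ hold with $x_j=e^{\eta_j}$, by Taylor's theorem.

\begin{lemma}\label{lem:scales}
Let $d\ge2$. If elements $\eta_j,x_j$ of an ordered field satisfy $\Theta_n$ for every $n$, then $\td\Q(\eta,x)\ge d+1$.
\end{lemma}

\begin{proof}
Let $L=\Q(\eta,x)$. Let $v$ be its natural valuation, whose ring consists of the \emph{finite} elements, those bounded in absolute value by an integer. Write $\Gamma$ for the value group and $k\subseteq\R$ for the residue field. By~\eqref{eq:sep}, the values $v(\eta_j)$ are distinct. Let $s$, $f$ and $m$ count the indices $j$ for which $v(\eta_j)$ is positive, zero and negative, respectively. Then $s+f+m=d$ and $f\le1$.

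If $\eta_j$ is finite, then $\eta_j^{n+1}/(n+1)!\le\frac12$ for some $n$. By~\eqref{eq:taylor}, $1\le x_j\le2T_n(\eta_j)$, so $x_j$ is finite too. We now prove three inequalities.

\emph{(a) $\td k\ge f$.} Suppose $v(\eta_j)=0$, and let $b>0$ be the residue of $\eta_j$. Taking residues in~\eqref{eq:taylor} and letting $n$ grow shows that $x_j$ has residue $e^b$. Apply the Hermite--Lindemann theorem.

\emph{(b) $\rr\Gamma\ge m+1$.} If $m=0$, this holds because $v(\eta_1)\ne v(\eta_2)$. Otherwise let $\eta_j,\dots,\eta_d$ be the infinite ones. By~\eqref{eq:taylor}, $x_j\ge\eta_j^n/n!$ for all $n$. Together with~\eqref{eq:sep}, this shows that in the list
\[
-v(\eta_j),\ -v(x_j),\ -v(x_{j+1}),\ \dots,\ -v(x_d)
\]
the first entry is positive and each later entry exceeds all integer multiples of its predecessor. These $m+1$ values are therefore linearly independent.

\emph{(c) $\td L\ge s+\rr\Gamma+\td k$.} Elements with linearly independent values are algebraically independent over $\Q$, so $\rr\Gamma$ is finite. The convex subgroups of $\Gamma$ thus form a finite chain $\Gamma=\Gamma_0\supsetneq\dots\supsetneq\Gamma_h=0$. Let $L_i$ be the residue field of the coarsened valuation $L^\times\to\Gamma/\Gamma_i$, so that $L_0=L$ and $L_h=k$. For $i<h$, the valuation $v$ induces a valuation $w_i$ on $L_i$, with archimedean value group $\Gamma_i/\Gamma_{i+1}$ and residue field $L_{i+1}$.

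Let $J_i$ be the set of $j$ with $v(\eta_j)>0$ and $v(\eta_j)\in\Gamma_i\setminus\Gamma_{i+1}$. Then $\sum_i|J_i|=s$. For $j\in J_i$, the elements $\eta_j,x_j$ have residues $\bar\eta_j,\bar x_j\in L_i$, and $w_i(\bar\eta_j)>0$. A nontrivial rational combination of these $\eta_j$ has the same value as one of them, since their values are distinct. That value is in $\Gamma_i$, so the combination has nonzero residue. Hence the $\bar\eta_j$, for $j\in J_i$, are linearly independent. By~\eqref{eq:taylor}, $x_j-T_n(\eta_j)$ is $\eta_j^{n+1}$ times a finite element, so
\[
w_i\bigl(\bar x_j-T_n(\bar\eta_j)\bigr)\ge(n+1)\,w_i(\bar\eta_j).
\]
Lemma~\ref{lem:rankone} now gives $\td L_i\ge|J_i|+\rr(\Gamma_i/\Gamma_{i+1})+\td L_{i+1}$. Summing over $i<h$ proves~(c).

Combining the three inequalities, $\td L\ge s+(m+1)+f=d+1$.
\end{proof}

\subsection{Excluding collisions}

The degree of a nonzero rational function is the degree of its numerator minus that of its denominator. Fix $r_1,\dots,r_d\in\Q(\nu)$, with $d\ge2$, that are positive at $+\infty$ and have strictly increasing degrees. Let $c\in\Q[\nu]$ be a common denominator. For $F\in\Q[\nu,\eps,x_1,\dots,x_d]$, write
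\[
\widehat F(\nu,\eps)=F\bigl(\nu,\eps,e^{r_1(\nu)\eps},\dots,e^{r_d(\nu)\eps}\bigr).
\]

\begin{lemma}\label{lem:collision}
Given such $r_j$ and nonzero coprime polynomials $F$ and $G$, one can compute $n_0$ such that $\widehat F$ and $\widehat G$ have no common zero with $\nu\ge n_0$ and $\eps>0$.
\end{lemma}

\begin{proof}
For $n=1,2,\dots$, use Tarski's procedure to test whether the following system has a real solution $(\nu,\eps,\eta,x)$:
\begin{equation}\label{eq:system}
c(\nu)\ne0,\qquad\eta_j=r_j(\nu)\eps\ \ (1\le j\le d),\qquad F=G=0,\qquad\Theta_1\wedge\dots\wedge\Theta_n .
\end{equation}
Suppose that it has one for every $n$. By the compactness theorem, some ordered field contains a tuple satisfying all these systems. The polynomial relations over $\Q$ among its $d+2$ coordinates $\nu,\eps,x_1,\dots,x_d$ form a prime ideal containing $F$ and $G$. This ideal has height at least two, since primes of height one are principal. Thus $\td\Q(\nu,\eps,x)\le d$. But this field contains every $\eta_j$, which contradicts Lemma~\ref{lem:scales}.

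The search therefore finds an $n$ for which~\eqref{eq:system} has no real solution. Since the degrees of the $r_j$ increase strictly, we can compute $n_0$ such that, for all $\nu\ge n_0$,
\[
c(\nu)\ne0,\qquad r_1(\nu)>0,\qquad r_{j+1}(\nu)\ge n\,r_j(\nu)\quad(j<d).
\]
A common zero of $\widehat F$ and $\widehat G$ with $\nu\ge n_0$ and $\eps>0$ would solve~\eqref{eq:system}, with $x_j=e^{\eta_j}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cutoff}}

\begin{proof}
We increase $N_0$ finitely many times, each time computably.

\emph{Normal form.} Take the $\Q$-span of $1$, $\nu$ and all $r(\nu)$ such that $e^{r(N)\eps}$ occurs in $\varphi$. Passing to a common denominator and putting the numerators in echelon form gives a basis $r_1,\dots,r_d$ with $d\ge2$ and strictly increasing degrees. Rescale it so that each $r_j$ is positive at $+\infty$ and each such $r$ is an integer combination of the $r_j$. Take $N_0$ beyond the real zeros of the common denominator $c$.

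Every exponential in $\varphi$ is now a Laurent monomial in the quantities $x_j=e^{r_j(\nu)\eps}$. By quantifier elimination and factorization, the truth of $\varphi$ is determined by the signs of finitely many irreducible polynomials in $\Q[\nu,\eps,x]$, which we take to be pairwise nonassociate. Constant multiples of the $x_j$ have fixed sign. So do polynomials in $\nu$ alone, once $N_0$ exceeds their real zeros. Call the remaining polynomials $F_1,\dots,F_k$.

\emph{Zeros do not collide.} Consider the derivation
\[
D=c\,\partial_\eps+\sum_jc\,r_jx_j\,\partial_{x_j}
\]
of $\Q[\nu,\eps,x]$. It satisfies $\widehat{DF}=c\,\partial_\eps\widehat F$. We claim that $F_i$ does not divide $DF_i$. Suppose $DF_i=\lambda F_i$. Since $D$ does not raise the degree in $\eps$ or in any $x_j$, we have $\lambda\in\Q[\nu]$. Write $F_i=\sum_\alpha A_\alpha(\nu,\eps)x^\alpha$. Then
\[
c\,\partial_\eps A_\alpha=(\lambda-c\,\alpha\cdot r)A_\alpha .
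\]
If $A_\alpha\ne0$, comparing degrees in $\eps$ gives $\lambda=c\,\alpha\cdot r$ and $\partial_\eps A_\alpha=0$. The $r_j$ are linearly independent, so only one $\alpha$ occurs, and $F_i=A_\alpha(\nu)x^\alpha$. All irreducible polynomials of this form were set aside, so the claim holds.

Thus $F_i$ and $DF_i$ are nonzero and coprime, and so are $F_i$ and $F_l$ for $i\ne l$. Apply Lemma~\ref{lem:collision} to all these pairs and increase $N_0$ accordingly. Put $f=\prod_i\widehat F_i$. For $\nu\ge N_0$, every positive zero of $f(\nu,\cdot)$ is now simple, and is a zero of exactly one $\widehat F_i$.

\emph{Zeros do not escape to $0$.} The Taylor coefficients of $f$ at $\eps=0$ are computable elements of $\Q(\nu)$. They do not all vanish, since $f(\nu,\cdot)$ is entire and its positive zeros are simple. Find the first nonzero coefficient, say that of $\eps^l$, and take $N_0$ beyond its real zeros. Then $f/\eps^l$ extends continuously to $[N_0,\infty)\times\{0\}$ and is nonzero there.

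\emph{Zeros do not escape to $\infty$.} Write $f=\sum_\alpha B_\alpha(\nu,\eps)e^{(\alpha\cdot r(\nu))\eps}$ with nonzero polynomials $B_\alpha$. The rational functions $\alpha\cdot r$ are distinct. Let $\alpha^*$ give the largest at $+\infty$. Increase $N_0$ so that, for $\nu\ge N_0$, this exponent is strictly the largest and the leading coefficient in $\eps$ of $B_{\alpha^*}$ is nonzero. The corresponding term dominates as $\eps\to\infty$, uniformly for $\nu$ in a compact subset of $[N_0,\infty)$.

\emph{Conclusion.} Let $J\subseteq[N_0,\infty)$ be a compact interval. By the last two steps, the zeros of $f$ in $J\times(0,\infty)$ form a compact set. At each of them $\partial_\eps f\ne0$. By the implicit function theorem, this set is the union of the graphs of finitely many continuous functions $z_1<\dots<z_p$ on $J$, where possibly $p=0$.

Each graph is connected and is covered by the disjoint closed sets $\{\widehat F_i=0\}$. So one $\widehat F_i$ vanishes on all of it, and the others vanish nowhere on it. Every $\widehat F_i$ therefore has constant sign on each graph, and on each of the $p+1$ bands into which the graphs divide $J\times(0,\infty)$. The truth value of $\varphi$ is constant on these sets, and each of them meets $\{\nu\}\times(0,\infty)$ for every $\nu\in J$. Hence the truth value of $\forall\eps>0\ \varphi(\nu,\eps)$ is constant on $J$. Since $J$ was arbitrary, it is constant on $[N_0,\infty)$.
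\end{proof}

\end{document}
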